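# How Accurate Are Cavity Loop Corrections to the Bethe Approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari and Rizzo introduced a recursive correction to the Bethe approximation for Ising models, whose $k$-th order is exact on graphs with at most $k$ loops. We study the version that keeps all cavity correlations and obtains them by symmetrized linear response. For every finite graph and every $k$, we determine the lowest monomials in the weak-coupling expansion of the error in each magnetization. It follows that order $k$ is exact on a connected graph, for all fields and weak couplings, if and only if no connected ordering of the sites has $k+1$ sites with two or more earlier neighbors. On graphs of bounded degree at high temperature, the scheme converges exponentially in $k$, uniformly in the size $N$.

Three examples are treated. For the ferromagnet on $\mathbb Z^d$, $d\ge2$, in a generic field, the first wrong order of the high-temperature series has a closed formula and equals $2k+dk^{1/d}+O(1)$. For the ferromagnet on random regular graphs, at high temperature and in a generic field, the mean absolute error is at least of order $N^{-k-1}$. Finally, we give a frustrated model with one site of diverging degree on which the Bethe approximation is arbitrarily accurate, but the large-$N$ limits of the successive corrections do not converge to the true magnetization.

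## 1 Introduction

The Bethe approximation is exact on trees, and several methods account for the loops that it ignores. Some write the correction as a sum of diagrams [4, 5, 6]. For cluster expansions of this kind, convergence is known when the loop weights decay fast enough [7].

The method of Montanari and Rizzo [1] is recursive. It removes a spin, estimates the correlations among its neighbors at the previous order, and inserts them into exact consistency equations. On graphs of bounded degree, $k$ corrections cost $O(N^{k+1})$ operations. The result is exact when the cyclomatic number is at most $k$.

Rizzo, Wemmenhove and Kappen [2] tested the first two orders numerically and found support for an error of order $N^{-k-1}$ on random graphs. Mooij and Kappen [3] proposed a variant of the first order and showed that it is exact on a single loop. The error of the uncorrected approximation is understood through the single-loop solution [8] and the loop series [4]. To our knowledge, no converse to the exactness theorem of [1] is available, and the limit $k\to\infty$ on large graphs has not been studied. This paper addresses both questions.

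We consider spins $\sigma_i=\pm1$ on a finite simple graph $G=(V,E)$ with $N$ sites, distributed according to

$$
P(\sigma)\propto\prod_{ij\in E}(1+t_{ij}\sigma_i\sigma_j)\prod_{i\in V}e^{h_i\sigma_i}.
$$

Thus $t_{ij}=\tanh\beta J_{ij}$ and $h_i=\beta H_i$. We write $m_i=\langle\sigma_i\rangle$, $T_i=\tanh h_i$ and $D_i=\partial/\partial h_i=(1-T_i^2)\,\partial/\partial T_i$, and we put $D_A=\prod_{i\in A}D_i$. The set of neighbors of $i$ is $\partial i$, and $G\setminus i$ is $G$ with the edges at $i$ deleted. High-temperature expansions are expansions in the $t_{ij}$ at fixed $h_i$.

The main difficulty in a converse is to exclude cancellations between the many orders in which sites can be removed. We handle it by treating each coefficient of the error as a polynomial in the $T_i$. For the lowest monomials, all contributions have highest-degree parts of the same sign.

Section 2 gives this argument, the resulting characterization of exactness, and a convergence theorem. Section 3 applies them to the cubic lattice and to random regular graphs, and then constructs a model on which the scheme does not converge.

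## 2 The general result

We first recall the scheme. Fix a site $i$, and suppose we are given numbers $C_A=C^{(i)}_A$ for nonempty $A\subseteq\partial i$. They stand for connected correlations in $G\setminus i$, and we write $M^{(i)}_j$ for $C^{(i)}_{\{j\}}$. The moment $\tilde C_A$ is the sum of $C_{A_1}\cdots C_{A_n}$ over the partitions of $A$, with $\tilde C_\emptyset=1$.

Put $t_A=\prod_{l\in A}t_{il}$. Let $\tau_n=1$ for even $n$ and $\tau_n=T_i$ for odd $n$. For $U\subseteq\partial i$ and $j\in\partial i$, define

$$
R^{(i)}_U=\frac{\sum_{A\subseteq U}\tau_{|A|+1}t_A\tilde C_A}{\sum_{A\subseteq U}\tau_{|A|}t_A\tilde C_A},\qquad
\mathsf K^{(i)}_j=R^{(i)}_{\partial i\setminus j},\qquad
\mathsf B^{(i)}_j=\frac{\sum_{A\subseteq\partial i\setminus j}\tau_{|A|}t_A\tilde C_{A\cup j}}{\sum_{A\subseteq\partial i\setminus j}\tau_{|A|}t_A\tilde C_A}.
\tag{1}
$$

Here $R_U^{(i)}$ is the mean of $\sigma_i$ after the edges from $i$ to $U$ are restored. Similarly, $\mathsf K^{(i)}_j$ and $\mathsf B^{(i)}_j$ are the means of $\sigma_i$ and $\sigma_j$ when only the edge $ij$ is missing. The true correlations therefore satisfy the equations of [1],

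$$
\mathsf B^{(i)}_j=\mathsf K^{(j)}_i\quad\text{for every directed edge},\qquad m_i=R^{(i)}_{\partial i}.
\tag{2}
$$

Set $m^{[-1]}=0$. For $k\ge0$, the approximation of order $k$ takes

$$
C^{(i)}_A=\frac1{|A|}\sum_{a\in A}D_{A\setminus a}\,m^{[k-1]}_a(G\setminus i),\qquad |A|\ge2,
\tag{3}
$$

solves (2) for the $M^{(i)}_j$, and returns $m^{[k]}_i=R^{(i)}_{\partial i}$. Order $0$ is the Bethe approximation. Order $k$ is the routine `Loop` of [1] with $\ell=k+1$. That routine leaves open which magnetization is differentiated, and (3) averages over the choices.

Both $\mathsf B^{(i)}_j-M^{(i)}_j$ and $\mathsf K^{(j)}_i-T_j$ vanish at zero coupling. Hence (2) has a unique solution in formal power series in the $t_e$, with coefficients polynomial in the $T_v$. We always use this solution. Theorem 4 will show that the series converge. The error is

$$
e^{[k]}_r=m^{[k]}_r-m_r .
$$

**Lemma 1.** *The exact magnetizations, and those of every order $k\ge-1$, have the following properties.*

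*(a) Setting $t_e=0$ is equivalent to deleting $e$.*

*(b) The magnetization at $r$ depends only on the component of $r$.*

*(c) Suppose $y$ has the single neighbor $z$. The magnetizations at sites other than $y$ are obtained by removing $y$ and adding $\operatorname{atanh}(t_{yz}T_y)$ to $h_z$. If $T_y=0$, the magnetization at $y$ is $t_{yz}$ times that at $z$.*

*Proof.* These facts are elementary for the exact model and trivial for $k=-1$. We use induction on $k$.

If $t_{ij}=0$, the equations on the other edges and the outputs involve no $C^{(i)}_A$ with $j\in A$ and no $C^{(j)}_A$ with $i\in A$. This gives (a). The equations of different components decouple, which gives (b).

For (c), the inputs (3) at sites $i\ne y,z$ are those of the reduced model, by induction. By (b), the inputs at $z$ vanish if $y\in A$, and otherwise depend neither on $h_y$ nor on $h_z$. Thus $M^{(z)}_y=\mathsf B^{(z)}_y=\mathsf K^{(y)}_z=T_y$. The edge $yz$ then contributes the factor $1+t_{yz}T_y\sigma_z$ at $z$, which is the stated change of field. If $T_y=0$, the output at $y$ is $t_{yz}M^{(y)}_z=t_{yz}\mathsf K^{(z)}_y=t_{yz}m_z^{[k]}$. ∎

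For a monomial $\mu=\prod_e t_e^{n_e}$, let $|\mu|$ be its degree and $[\mu]f$ its coefficient in $f$. Let $V_r(\mu)$ consist of $r$ and the endpoints of the edges of $\mu$. Applying Lemma 1 to the graph formed by these edges gives two rules.

- **Locality.** The coefficient $[\mu]e^{[k]}_r$ vanishes unless the edges of $\mu$ connect $V_r(\mu)$. It depends only on the $T_v$ with $v\in V_r(\mu)$.
- **Leaves.** If $yz\in E$, $z\in V_r(\mu)$ and $y\notin V_r(\mu)$, then

$$
[t_{yz}\mu]\,e^{[k]}_r=T_yD_z\,[\mu]\,e^{[k]}_r .
\tag{4}
$$

We now describe the diagrams that the scheme misses. A *route* is a sequence of pairs $(S,x)$, where $S$ is a set of sites and $x\in S$ is the position of a walker. It starts from $(\{x\},x)$ for any site $x$ and uses three kinds of steps.

1. A *move* sends the walker from $x$ to a neighbor $y$, adding $y$ to $S$ if necessary. Its weight is $t_{xy}$.
2. A *branch* adds to $S$ a site $y\notin S$ adjacent to some $z\in S$. The walker stays where it is. Its weight is $t_{yz}$.
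3. A *closing* sends the walker to a site $y\notin S$ adjacent both to $x$ and to some $z\in S\setminus x$, and adds $y$ to $S$. Its weight is $t_{xy}t_{yz}$.

The weight of a route is the product of the weights of its steps. Let $W_k(r)$ be the set of weights of routes that have $k+1$ closings and end with the walker at $r$. An element of $W_k(r)$ is *minimal* if no other element divides it. Let $\nu_k(r)$ be the least degree in $W_k(r)$, or $\infty$ if this set is empty. The first step cannot be a closing, so $\nu_k(r)\ge2k+3$ for $k\ge0$.

**Theorem 2.** *For every finite graph, every site $r$ and every $k\ge-1$:*

*(i) Each monomial of $e^{[k]}_r$ is divisible by an element of $W_k(r)$.*

*(ii) If $\mu=\prod t_{ij}^{n_{ij}}$ is minimal in $W_k(r)$, then $[\mu]e^{[k]}_r$ is a nonzero polynomial. Its part of highest total degree is*

$$
(-1)^{k+|\mu|}\,c\;T_r\prod_{ij\in E}(T_iT_j)^{n_{ij}},\qquad c>0.
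\tag{5}
$$

*In particular, if $\nu=\nu_k(r)$ is finite, all $t_e=t$ and all $T_v=T$, then*

$$
e^{[k]}_r=P(T)\,t^{\nu}+O(t^{\nu+1}),\qquad \deg P=2\nu+1.
\tag{6}
$$

*Proof.* For $k=-1$, the only minimal weight is $1$, and its coefficient in $e_r^{[-1]}=-m_r$ is $-T_r$. Let $k\ge0$ and assume the theorem for $k-1$.

Let $I(i)$ be the ideal of series all of whose monomials are divisible by an element of $W_k(i)$. Let $\mathfrak m$ be the ideal generated by the $t_e$. Appending a move shows that

$$
t_{ij}I(j)\subseteq I(i).
\tag{7}
$$

Put $X^{(i)}_A=t_AC^{(i)}_A$. A prefix $\delta$ denotes the value at order $k$ minus the exact value.

*Step 1: errors in the inputs.* The exact correlations also obey (3), so

$$
\delta X^{(i)}_A=\frac{t_A}{|A|}\sum_{a\in A}D_{A\setminus a}\,e^{[k-1]}_a(G\setminus i),\qquad |A|\ge2.
\tag{8}
$$

Let $\mu'$ occur in $D_{A\setminus a}e^{[k-1]}_a(G\setminus i)$, and pick $b\in A\setminus a$. By locality, the edges of $\mu'$ form a connected graph that contains $a$ and $b$ and avoids $i$. By induction, $\mu'$ is divisible by a minimal weight $\mu''\in W_{k-1}(a)$.

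Let $Q$ be a shortest path from $V_a(\mu'')$ to $b$ along edges of $\mu'$, possibly of length zero, and let $t_Q$ be the product of its couplings. No edge of $Q$ occurs in $\mu''$, so $\mu''t_Q$ divides $\mu'$. Follow a route of weight $\mu''$, branch along $Q$, and close at $i$. This shows that

$$
t_{ia}t_{ib}\,t_Q\,\mu''\in W_k(i).
\tag{9}
$$

Hence $\delta X^{(i)}_A\in I(i)$ for $|A|=2$, and $\delta X^{(i)}_A\in\mathfrak mI(i)$ for $|A|\ge3$.

*Step 2: propagation.* By (1), both $R^{(i)}_U$ and $t_{ij}\mathsf B^{(i)}_j$ are power series in the variables $X_A=X^{(i)}_A\in\mathfrak m$. They begin as follows:

$$
R^{(i)}_U=T_i+(1-T_i^2)\sum_{\substack{A\subseteq U\\ |A|\text{ odd}}}X_A+O(X^2),\qquad
t_{ij}\mathsf B^{(i)}_j=\sum_{A\ni j}\tau_{|A|-1}X_A+O(X^2).
\tag{10}
$$

Write $y_{ij}=t_{ij}\,\delta M^{(i)}_j$. Subtracting the exact equations from the approximate ones gives

$$
y_{ij}=t_{ij}\,\delta\mathsf K^{(j)}_i-T_i\sum_{l\in\partial i\setminus j}\delta X^{(i)}_{jl}+\text{remainder}.
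\tag{11}
$$

The remainder is a combination of the $\delta X^{(i)}_A$, with coefficients in $\mathfrak m$ whenever $|A|\le2$.

Suppose that $y_{ij}\in I(i)+\mathfrak m^n$ for all directed edges. Then (7), (10), (11) and Step 1 give the same statement with $n+1$. It holds for $n=0$, so $y_{ij}\in I(i)$. Modulo $\mathfrak mI(i)$ we therefore have

$$
y_{ij}\equiv t_{ij}(1-T_j^2)\sum_{l\in\partial j\setminus i}y_{jl}-T_i\sum_{l\in\partial i\setminus j}\delta X^{(i)}_{jl},\qquad
e^{[k]}_i\equiv(1-T_i^2)\sum_{j\in\partial i}y_{ij}.
$$

This proves (i). Iterating and using (7), we obtain, modulo $\mathfrak mI(r)$,

$$
e^{[k]}_r\equiv-\sum_{\omega}t_\omega\prod_{s=0}^p(1-T_{v_s}^2)\;T_i\sum_{j\in\partial i\setminus v_{p-1}}\ \sum_{l\in\partial i\setminus j}\delta X^{(i)}_{jl}.
\tag{12}
$$

The outer sum runs over non-backtracking walks $\omega=(v_0=r,\dots,v_p=i)$ with arbitrary endpoint, and $t_\omega$ is the product of the couplings along $\omega$. For $p=0$ no $j$ is excluded.

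*Step 3: absence of cancellation.* Let $\mu$ be minimal in $W_k(r)$. It occurs in no element of $\mathfrak mI(r)$, so (12) gives its coefficient exactly. By (8), that coefficient is a sum of positive multiples of terms

$$
-T_i\prod_{s=0}^p(1-T_{v_s}^2)\;D_b\,[\mu']\,e^{[k-1]}_a(G\setminus i),\qquad \mu=t_\omega t_{ia}t_{ib}\,\mu'.
\tag{13}
$$

Call a term *admissible* if $\mu'$ is divisible by an element of $W_{k-1}(a)$, and its edges form a connected graph containing $a,b$ and avoiding $i$. All other terms vanish.

For an admissible term, choose $\mu''$ and $Q$ as in Step 1. By (9), the monomial $t_\omega t_{ia}t_{ib}t_Q\mu''$ belongs to $W_k(r)$. It divides $\mu$, so minimality forces $\mu'=t_Q\mu''$.

By induction, $[\mu'']e_a^{[k-1]}$ has a highest part of the form (5). On such a part, $D_z$ acts as multiplication by $-nT_z$, where $n$ is the exponent of $T_z$. This exponent is positive at the root and at every endpoint of an edge of the monomial. Applying (4) along $Q$ shows that $[\mu']e^{[k-1]}_a$ also has the form (5), with sign $(-1)^{k-1+|\mu'|}$.

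In (13), the derivative $D_b$ changes the sign once, and the prefactor contributes $(-1)^{p+2}$. Since $|\mu|=|\mu'|+p+2$, the resulting sign is $(-1)^{k+|\mu|}$. The powers of the $T_v$ are those in (5). Thus every admissible term has a highest part of the form (5).

It remains to find one admissible term. Take a route of weight $\mu$. Suppose its last closing goes from $a$ to $i$ and uses the second edge $ib$. By minimality, the later steps are moves along a simple path from $i$ to $r$. Let $\omega$ be the reverse of this path, and let $\mu'$ be the weight accumulated before that closing. At least one of the ordered pairs $(j,l)=(a,b),(b,a)$ is allowed in (12), and either one produces this admissible term. This proves (ii).

Finally, all weights of degree $\nu_k(r)$ are minimal, and their highest parts have the same sign. This gives (6). ∎

The converse to the exactness theorem follows. Let $G$ be connected. Call an ordering of its sites *connected* if every site but the first has an earlier neighbor. Define $\lambda(G)$ as the maximum, over connected orderings, of the number of sites with at least two earlier neighbors.

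**Corollary 3.** *Let $G$ be connected and $k\ge0$. If $\lambda(G)\le k$, then $e^{[k]}_r=0$ for every $r$. If $\lambda(G)>k$, then $e^{[k]}_r\ne0$ for every $r$. In the second case the error is nonzero even for uniform coupling and uniform field, apart from finitely many values of the field.*

*Proof.* Given a route, list the sites as they enter $S$ and complete the list to a connected ordering. Each closing supplies a site with two earlier neighbors.

Conversely, follow a connected ordering. Add a site by a branch if it has one earlier neighbor. Otherwise, move within $S$ to one of its earlier neighbors and close. After $k+1$ closings, move to $r$.

Thus $W_k(r)$ is nonempty exactly when $\lambda(G)>k$, and Theorem 2 applies. ∎

To compare this with [1], let $c(G)=|E|-N+1$ be the cyclomatic number. If the sites after the first have $b_2,\dots,b_N$ earlier neighbors, then $\sum_j(b_j-1)=c(G)$. For maximum degree $\Delta\ge2$, this gives

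$$
\frac{c(G)}{\Delta-1}\le\lambda(G)\le c(G).
$$

On dense graphs the guarantee of [1] can be far from sharp: the complete graph needs exactly $N-2$ corrections, although it has about $N^2/2$ loops. At bounded degree it can be improved by at most a constant factor.

If no two cycles share an edge, then every $b_j\le2$, and so $\lambda(G)=c(G)$. For example, two triangles joined by a bridge already defeat the first correction.

Next we show that the series converge in a region that depends neither on $k$ nor on $N$. The proof uses Cauchy estimates on nested domains, as in the Cauchy–Kovalevskaya theorem. The domains do not shrink to nothing, because each site can lose at most $\Delta$ neighbors.

**Theorem 4.** *For each $\Delta$ there is $t_0>0$ with the following property. On every graph of maximum degree at most $\Delta$, for all real fields and $t=\max_e|t_e|<t_0$, the series for every order $k\ge0$ converge, and*

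$$
|e^{[k]}_r|\le4\,(t/t_0)^{\nu_k(r)}\le4\,(t/t_0)^{2k+3}.
$$

*Proof.* Put $\rho=\pi/(4\Delta+4)$. Let $\Omega(G)$ be the complex domain

$$
|t_e|<t_0,\qquad|\operatorname{Im}h_v|<\rho\,(\Delta+1-\deg_Gv).
$$

On it, $|T_v|\le1$. We claim that every $m_r^{[k]}(G)$ is holomorphic on $\Omega(G)$ and bounded there by $2$. This is trivial for $k=-1$.

Assume the claim for $k-1$. In $\Omega(G\setminus i)$, the strips of the neighbors of $i$ extend further by $\rho$. Cauchy's estimate bounds the inputs (3) by $2\rho^{-\Delta}$ on $\Omega(G)$. Write (2) as

$$
M^{(i)}_j=T_j+(\mathsf K^{(j)}_i-T_j)-(\mathsf B^{(i)}_j-M^{(i)}_j).
$$

The two brackets are rational functions of boundedly many variables. At zero coupling they vanish, and their denominators equal $1$. For $t_0$ small in terms of $\Delta$ alone, the right side is therefore a contraction of the ball $\max|M^{(i)}_j|\le2$ into itself. The fixed point is holomorphic in the parameters. For such a $t_0$ we may also require $|R^{(i)}_{\partial i}-T_i|\le1$, which proves the claim.

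By Corollary 3, the exact magnetization is $m_r^{[N]}$. Hence $|e_r^{[k]}|\le4$ on $\Omega(G)$. Multiply all couplings by a complex number and apply the Schwarz lemma, using Theorem 2(i). ∎

The symmetrization in (3) does not affect the class of graphs on which the scheme is exact. Suppose instead that one always differentiates the magnetization of the first member of $A$, in a fixed ordering of $V$. The proofs above still hold if a closing is allowed only when $x$ precedes $z$. This may increase $\nu_k(r)$. Corollary 3 is unchanged, since the walker can reach either site.

## 3 Applications

We first treat the cubic lattice and sparse random graphs, the two settings considered in [1]. We then show that the convergence in Theorem 4 can fail without a bound on the degree, even when the Bethe approximation is accurate.

### 3.1 Ferromagnet on the cubic lattice

Take $t_e=t$ and $T_v=T$ on boxes increasing to $\mathbb Z^d$. By locality, each coefficient of the error is eventually constant. The bound in the proof of Theorem 4 then shows that the error has a limit $e^{[k]}$ for $|t|<t_0$.

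**Theorem 5.** *For $d\ge2$ and $k\ge0$ we have $e^{[k]}=P_k(T)\,t^{\nu_k}+O(t^{\nu_k+1})$, where $P_k$ has degree $2\nu_k+1$ and*

$$
\nu_k=2(k+1)+\min\Big\{\sum_{s=1}^da_s\;:\;a_s\in\mathbb Z_{\ge0},\ \ \prod_{s=1}^d(a_s+1)-\sum_{s=1}^da_s\ge k+2\Big\}.
\tag{14}
$$

*For fixed $d$, $\nu_k=2k+dk^{1/d}+O(1)$.*

*Proof.* By Theorem 2, it suffices to find the least degree of a route with $k+1$ closings.

For the lower bound we use a bounding-box argument familiar from two-neighbor bootstrap percolation [9]. Let $a_1,\dots,a_d$ be the side lengths, counted in edges, of the smallest box containing the final set $S$. A site outside a box has at most one neighbor inside it, so a closing never enlarges the current box.

A step that does enlarge the box adds a site and increases the sum of the side lengths by one. There are thus $\sum a_s$ such steps, and

$$
k+1\le|S|-1-\sum a_s\le\prod(a_s+1)-1-\sum a_s .
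$$

The degree of the route is at least $2(k+1)+\sum a_s$.

For the upper bound, we construct a route that visits each site of a given box once, using $\sum a_s$ moves and otherwise only closings. In one dimension, walk along the segment. In higher dimension, traverse the first layer by induction. Move up one layer, retrace the previous layer's path backwards, and repeat. Each step within a new layer is a closing, because the site below is already in $S$.

This route has $\prod(a_s+1)-1-\sum a_s$ closings. Stop it after $k+1$ of them and translate it so that it ends at $r$. This proves (14).

By the arithmetic–geometric mean inequality, the minimum is at least $d((k+2)^{1/d}-1)$. The choice $a_s=\lceil(k+1)^{1/d}\rceil$ is feasible. These two facts give the asymptotics. ∎

The first values of $\nu_k$ are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $d=2$ | 4 | 7 | 10 | 12 | 15 | 17 |
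| $d=3$ | 4 | 7 | 9 | 11 | 14 | 16 |

For $d=2$, formula (14) reads $\nu_k=2(k+1)+\lceil2\sqrt{k+1}\rceil$. This is the least number of edges of a polyomino with $k+1$ cells [10].

A large cube has about $d/(d-1)$ edges per loop, so counting loops alone guarantees only about $dk/(d-1)$ correct orders. The true gain is asymptotically two orders per correction, in every dimension $d\ge2$.

### 3.2 Ferromagnet on random regular graphs

An error of order $N^{-k-1}$ on random graphs was predicted in [1, 2]. We show that this exponent cannot be improved for the mean absolute error. We do not prove the upper bound.

**Corollary 6.** *Fix $\Delta\ge3$ and $k\ge0$, and take uniform $t$ and $T$ on a uniformly random $\Delta$-regular graph. For all but finitely many $T\in(-1,1)$, there is $t_1>0$ such that every $0<t<t_1$ satisfies*

$$
\liminf_{N\to\infty}N^{k+1}\,\mathbb E\,|e^{[k]}_r|>0 .
$$

*Proof.* Let $H$ be a chain of $k+1$ disjoint triangles joined by single edges, with maximum degree $3$. It has $3k+3$ sites and $4k+3$ edges, and $\lambda(H)=k+1$. If $r$ lies in a copy of $H$, then $\nu_k(r)\le L$ for some $L$ depending only on $k$.

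On this event, the polynomial $P$ in (6) is determined by the ball of radius $L$ around $r$. It therefore belongs to a finite list of nonzero polynomials, whose roots we exclude. By the proof of Theorem 4, the coefficient of $t^n$ in the error has modulus at most $4t_0^{-n}$. Hence $|e_r^{[k]}|\ge ct^L$ on this event for all small $t>0$, with $c>0$ independent of $N$.

A fixed edge set $F$ of maximum degree at most $\Delta$ is present with probability $\Theta(N^{-|F|})$ [11]. The expected number of copies of $H$ through $r$ is thus of order $N^{3k+2-(4k+3)}=N^{-k-1}$. The number of such copies is bounded, so the event has probability of the same order. ∎

### 3.3 A model on which the expansion diverges

Let $G$ consist of $n$ triangles $(0,i,l)$ that share only the site $0$. Each triangle has a sign $\varepsilon=\pm1$, and its parameters are

$$
t_{0i}=t_{0l}=t,\qquad t_{il}=\varepsilon t,\qquad T_i=\varepsilon/2,\qquad T_l=0 .
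$$

Let $n_\pm$ be the numbers of triangles of each sign. Summing out one triangle adds to $h_0$ the field

$$
U_\varepsilon=\operatorname{atanh}\frac{T_i\,(t+w)}{1+tw},\qquad w=\varepsilon t^2 .
$$

We choose $h_0$ so that $h_0+n_+U_++n_-U_-$ equals a prescribed number $h$. The exact magnetization at $0$ is then $\tanh h$.

Let $n\to\infty$ with

$$
\tfrac38\,n\,t^4\to\gamma,\qquad \tfrac32\,(n_+-n_-)\,t^3\to\kappa .
\tag{15}
$$

All couplings tend to zero in this limit. We define $m_0^{[k]}$ by analytic continuation in $t$ from $0$, at fixed $h$.

**Theorem 7.** *Let $0<\gamma\le1$, $0<\kappa<1$ and $h\in\mathbb R$. For each $k\ge0$, the magnetization $m^{[k]}_0$ is defined for large $n$ and has a limit $f_k(h)$. These limits have the following properties.*

*(i) The Bethe error satisfies $|f_0(h)-\tanh h|\le\kappa$.*

*(ii) The sequence $f_k(h)$ does not converge to $\tanh h$.*

*(iii) For each $k$, $f_k(h)=\tanh h+\kappa L_k(h)+O(\kappa^2)$ as $\kappa\to0$, and*

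$$
\limsup_{k\to\infty}\,\big(|L_k(h)|/k!\big)^{1/k}>0 .
$$

By (i) and (iii), a suitable choice of $k$ and $\kappa$ makes the corrected error exceed the Bethe error by any prescribed factor.

*Proof. Step 1: one triangle.* The cavity correlations at $0$ vanish between different triangles. Each triangle therefore adds a field $u$ to site $0$, and the output is $m=\tanh\theta$, where $\theta$ is the total field. The six equations of a triangle are those of an isolated triangle with field $\phi=\theta-u$ at $0$. In the expansions below, the remainders are holomorphic and locally uniform in the other parameters, by the implicit function theorem at $t=0$.

At order $0$, the path through $l$ acts as an edge of strength $w$. Thus $u=u_1+u_2$, where $\tanh u_1=tx_1$ and $\tanh u_2=wx_2$. The Bethe equations give

$$
x_1=\frac{T_i+w\tanh(\theta-u_2)}{1+T_iw\tanh(\theta-u_2)}=T_i+\tfrac34wm+O(t^4),
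$$

$$
x_2=\frac{T_i+t\tanh(\theta-u_1)}{1+T_it\tanh(\theta-u_1)}=T_i+\tfrac34(tm-t^2T_i)+O(t^3).
$$

Since $U_\varepsilon=\operatorname{atanh}(tT_i)+wT_i-\frac34t^2wT_i+O(t^5)$, we obtain

$$
u-U_\varepsilon=\tfrac32\,\varepsilon t^3\tanh\theta+O(t^5).
\tag{16}
$$

At order $k\ge1$, the inputs at $0$ are exact, because $G\setminus0$ is a forest. The input at $l$ does not enter $\mathsf B$ or $\mathsf K$, because $T_l=0$.

By Lemma 1(c), both derivatives in (3) give the same input at $i$, namely $C^{(i)}_{0l}=tc_\varepsilon$. Here $c_\varepsilon$ is the field derivative of $m_0^{[k-1]}$ in the model without this triangle, evaluated at the effective field $h-U_\varepsilon$. For the isolated triangle the exact input is $t\operatorname{sech}^2\phi$. Relative to that triangle, therefore,

$$
\delta X^{(i)}_{0l}=\varepsilon t^3\eta,\qquad\eta=c_\varepsilon-\operatorname{sech}^2\phi .
$$

By (10) and (11), the variables $y$ are $O(t^3)$ at $i$ and $O(t^4)$ at $0$ and $l$. The same equations then give

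$$
y_{il}=-\tfrac12t^3\eta+O(t^4),\qquad y_{0i}=-\tfrac38t^4\eta+O(t^5),\qquad y_{0l}=O(t^5).
$$

Using (10) for the output at $0$, together with $\phi=\theta+O(t)$, we find

$$
u-U_\varepsilon=-\tfrac38\,t^4\,(c_\varepsilon-\operatorname{sech}^2\theta)+O(t^5).
\tag{17}
$$

*Step 2: the limit.* Sum (16) and (17) over the triangles. Since $nt^5\to0$, the limiting equations for $f_k=\tanh\theta_k$ are

$$
\theta_0=h+\kappa\tanh\theta_0,\qquad
\theta_{k+1}=h-\gamma\big(f_k'(h)-\operatorname{sech}^2\theta_{k+1}\big).
\tag{18}
$$

Each has a unique real root, and this root is simple, because $\kappa<1$ and $|(\operatorname{sech}^2)'|<1$. Hence every $f_k$ is real analytic on $\mathbb R$.

To justify the limit, replace $t$ by $\xi t$ with $0\le\xi\le1$. This replaces $(\gamma,\kappa)$ by $(\xi^4\gamma,\xi^3\kappa)$. We use induction on $k$, for all sequences satisfying (15). The hypothesis is that the finite-$n$ solution is holomorphic and converges uniformly in a complex neighborhood of any compact set of real $(h,\xi)\in\mathbb R\times[0,1]$.

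Removing a triangle preserves (15), and $U_\pm\to0$. By the hypothesis and Cauchy's estimate, both $c_+$ and $c_-$ converge to $f_{k-1}'$. The finite-$n$ equation for $\theta$ therefore converges uniformly to (18). For $k=0$ this follows directly from (16).

By Rouché's theorem, the finite-$n$ equation has exactly one root near the simple limiting root. That root is holomorphic and converges uniformly. At $\xi=0$ it equals $h$, so it continues the power series solution. This proves the existence of the limits, and (i) follows from (18).

*Step 3: convergence would force analytic continuation.* Rewrite (18) as

$$
f_k'=\Psi(h,f_{k+1}),\qquad\Psi(h,f)=1-f^2-\frac{\operatorname{atanh}f-h}{\gamma}.
\tag{19}
$$

Suppose that $f_k(h_*)\to\tanh h_*$ for one real $h_*$. The functions $z_k=\theta_k-h$ obey

$$
z_k'=\cosh^2(h+z_k)\Big[\operatorname{sech}^2(h+z_{k+1})-\frac{z_{k+1}}\gamma\Big]-1 .
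\tag{20}
$$

Fix a compact path from $h_*$ in the strip $|\operatorname{Im}h|<\pi/2$. Near this path, the right side of (20) is holomorphic for small $z_k,z_{k+1}$ and vanishes when both are zero. Thus (20) is an ordinary differential equation for $(z_k)_{k\ge k_0}$ in $\ell^\infty$, and zero is a solution.

For large $k_0$, the values at $h_*$ have arbitrarily small supremum. Picard's theorem and Gronwall's inequality then give a small holomorphic solution along the whole path. It agrees with the original functions, since (20) determines all their derivatives at $h_*$ from their values there. So $f_k$ continues holomorphically along the path for all large $k$.

*Step 4: the singularity of the Bethe solution.* The map $\theta\mapsto\theta-\kappa\tanh\theta$ is monotone along the imaginary axis from $0$ to the simple critical point $\mathrm i\arccos\sqrt\kappa$. The critical value is

$$
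h_c=\mathrm i\big(\arccos\sqrt\kappa-\sqrt{\kappa(1-\kappa)}\big),
$$

and it lies inside the strip. For small real $x$, the function $f_0$ therefore continues along the segment $h=h_c+s(x-h_c)$, $0<s\le1$, and

$$
|f_0'|\asymp s^{-1/2}\qquad(s\downarrow0).
\tag{21}
$$

On its Riemann surface, each $f_k$ takes the values $\pm1$ only at isolated points. These points give countably many values of $h$ in all. Choose $x$ so that the half-open segment avoids them.

Apply Step 3 to the path from $h_*$ to $x$ to $h_c$. Some $f_{k_0}$ with $k_0\ge1$ is then holomorphic along the closed segment. Integrating (19) repeatedly continues $f_{k_0-1},\dots,f_0$ along the half-open segment. We show that these integrations cannot produce (21).

Call a function of $s$ *tame* if it equals $g+\psi$, where $g$ is holomorphic at $0$, and either $\psi=0$ or

$$
\psi\sim c\,s^a(\log s)^b\qquad(s\downarrow0)
$$

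with $c\ne0$ and integers $a,b\ge1$. We claim that if $f_{k+1}=g+\psi$ is tame, then $f_k$ is tame and $f_k'=O(|\log s|)$.

First suppose $g(0)=\pm1$. A pure power cannot cancel a term containing a logarithm, so $1\mp f_{k+1}\sim c's^{a'}(\log s)^{b'}$ with $c'\neq0$, $a'\ge1$ and $b'\ge0$. Then $\Psi(h,f_{k+1})$ is asymptotic to a nonzero multiple of $\log s$. Its integral is tame, with $a=b=1$.

Now suppose $g(0)\ne\pm1$. The relevant branch of $\Psi$ is holomorphic near $(h_c,g(0))$. If $\psi=0$, then $f_k$ is holomorphic. Otherwise expand

$$
\Psi(h,g+\psi)=\Psi(h,g)+\sum_{p\ge1}A_p(s)\,\psi^p .
$$

The $A_p$ are holomorphic and not all zero, and the tail beyond $p=P$ is $O(|\psi|^{P+1})$. Each nonzero term is asymptotic to a multiple of $s^{\alpha_p+pa}(\log s)^{pb}$, where $\alpha_p$ is the order of vanishing of $A_p$. The powers of the logarithm are distinct, so a single term dominates. Integration again gives a tame function, and $f'_k$ is bounded.

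This proves the claim. Since $f_{k_0}$ is tame, we conclude that $f_0'=O(|\log s|)$. This contradicts (21) and proves (ii).

*Step 5: the linear regime.* At $\kappa=0$, every $f_k$ equals $\tanh h$. Write $m=\tanh h$. Differentiating (18) and (19) in $\kappa$ gives

$$
L_0=m-m^3,\qquad L_{k+1}=-\frac{L_k'}{q},\qquad q=\frac{1+2\gamma m(1-m^2)}{\gamma(1-m^2)} .
$$

On the real line $q>0$. In the coordinate $\zeta=\int q\,dh$, we have $L_k=(-d/d\zeta)^kL_0$.

If the limit superior in (iii) vanished at some point, then $L_0=F(\zeta)$ near that point, with $F$ entire. The identity $L_0'=F'(\zeta)\,q$ would continue along every path avoiding the poles of $\tanh$. The numerator of $q$ has a real root $m>1$, and $\tanh$ attains this value in the complex plane. At such a point $q=0$, whereas $L_0'=(1-3m^2)(1-m^2)\ne0$. This contradiction proves (iii). ∎

On this graph, order $n$ is exact by Corollary 3. The limits $n\to\infty$ and $k\to\infty$ therefore cannot be interchanged. The mechanism is visible in (18): each correction gains a factor $\gamma$ and also takes one more derivative of the previous error.

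The results have three restrictions. The lower bounds in Sections 2, 3.1 and 3.2 require a generic field and do not concern zero-field correlations. The variants of [2, 3], which estimate cavity correlations by clamping spins, are not covered. Finally, the last example has one site whose degree and external field grow with $n$. We leave open whether the scheme converges throughout the uniqueness phase of a ferromagnet of bounded degree.
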